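\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eins}{{\bm 1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\aarr}{\mathfrak{a}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\br}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Window-wise strong approximations]{Window-Wise Strong Approximations for the Covariance Matrix of a High-Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper constructs a Gaussian coupling for the sample covariance matrices of a $d$-dimensional linear time series on all time windows at once. The coefficients decay like $j^{-3/4-\theta/2}$, $0<\theta<1/2$, which allows long memory, and the innovations have $q>4$ moments. One matrix-valued Brownian motion approximates the centered sums of outer products, for all $\ell_1$-bounded projections and on every window of length $m$ among the first $n$ observations, with error $n^{2/q}+m^{1/2-\lambda}$, up to explicit powers of $\log d$ and a power of $\log n$. Here $\lambda=(\sqrt{1+8\theta}-1)/4$, and this exponent is optimal for bounded innovations. For symmetric innovations it improves to $\theta$, and the bound is then optimal in $n$, $m$ and $d$ up to powers of $\log n$. Approximations for weighted and multiscale CUSUM statistics under multiple change-points follow.
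\end{abstract}

\keywords{Change-point, CUSUM, High-dimensional statistics, Long memory, Multiscale statistics, Strong approximation}
\subjclass[2020]{60F17, 62E20, 62M10}
\maketitle

\section{Introduction}

Sensor networks and financial markets produce long vector time series whose covariance structure may change several times, and sometimes only briefly. Moving sums, wild binary segmentation and multiscale scans look for such changes by comparing sample covariance matrices on many windows, often along directions chosen from the data. Their analysis calls for a Gaussian approximation that is uniform over the directions and whose error on a window of length $m$ is small compared with $\sqrt m$.

We study this problem in the model of Steland \cite{St}. Theorem~1 of that paper builds on \cite{Ko,Ph,SvS}. It approximates the partial sums of one bilinear form, before and after a change, by a Brownian motion with error $C_nt^{1/2-\lambda'}$. Neither $\lambda'>0$ nor $C_n$ is quantified, and the conclusions for CUSUM statistics assume $C_nn^{-\lambda'}=o(1)$. The windows start at the origin and the projections are fixed in advance. A growing number $L_n$ of projections is covered after scaling the statistics by $L_n^{-1/2}$.

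Much more is now known under short memory. Mies and Steland \cite{MS1,MS2} give explicit rates for nonstationary series and for fixed projections of their sample covariance matrices. Berkes, Liu and Wu \cite{BLW} and Karmakar and Wu \cite{KW} reach the rate of Koml\'os, Major and Tusn\'ady \cite{KMT} in fixed dimension, and Li and Wu \cite{LW} find the critical decay of dependence for that rate. These results require summable physical dependence measures, which the model of \cite{St} need not have. Under long memory, Zhai, Kolar and Wu \cite{ZKW} approximate the law of the largest entry of the full-sample covariance error of a Gaussian linear process. In our notation they need $\log d=o(n^{\theta/(5\theta+6)})$. Their result is not sequential. It allows vector innovations and uses the Kolmogorov distance, so it is not contained in ours.

Under long memory, even the best bound in terms of the sample size does not solve our problem. Such a bound is at least of order $n^{1/2-\theta}$, up to logarithms, and so says nothing about windows shorter than $n^{1-2\theta}$. It is shown here that the error caused by the memory can be made to depend on the length of the window instead. This holds for all windows, all sample sizes and all projections on one probability space. For polynomially growing dimension, the admissible window length drops to about $n^{4/q}$. We also determine the best exponent in such an estimate. For skewed innovations, accuracy on short windows and accuracy on long windows compete, and the balance is the equation $\lambda(1+2\lambda)=\theta$.

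The coupling embeds all innovations in martingales which run in parallel, an idea of Eldan, Mikulincer and Zhai \cite{EMZ}, and uses dyadic coordinates as in \cite{KMT}. Its quadratic variation is controlled by iterating a matrix moment inequality, as in \cite{HP,BLNH}. We add three devices. The innovations are revealed in decreasing order of size. The quadratic variation is matched through a linear matrix equation. Finally, the term caused by skewness is split between the squares and the lagged products, separately on each time scale.

Section~2 describes the model and the statistics. Section~3 states the approximations and the lower bounds. Section~4 contains the proofs, except for one concentration estimate, which is proved in the appendix.

\section{Model, assumptions and procedures}

\subsection{Notation}
Windows and intervals of indices consist of integers, and $|I|$ is the cardinality of $I$. We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and
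\begin{equation}\label{max}
\|A\|_\infty=\max_{\nu,\mu}|A_{\nu\mu}|=\sup\{|\bm v^\top A\bm w|:\|\bm v\|_{\ell_1},\|\bm w\|_{\ell_1}\le1\}.
\end{equation}
The constants $c,C>0$ depend only on the parameters $\theta,q,M$ below, and $x\lesssim y$ means $x\le C(\log n)^Cy$. All bounds are non-asymptotic. They therefore cover triangular arrays, and we omit the row index.

\subsection{Time series model and assumptions}
For a coefficient array $\aarr=\{a_j^{(\nu)}\}$, let $\bm Y_i(\aarr)$ have the coordinates
\[
Y_i^{(\nu)}=\sum_{j\ge0}a_j^{(\nu)}\epsilon_{i-j},\qquad \nu=1,\dots,d .
\]

\textbf{Assumption (D):} $|a_j^{(\nu)}|\le(1+j)^{-\beta}$, where $\beta=3/4+\theta/2$ and $\theta\in(0,1/2)$.

\textbf{Assumption (E):} The $\epsilon_i$, $i\in\Z$, are independent, with $\EE\epsilon_i=0$, $\EE\epsilon_i^2=1$, $\EE\epsilon_i^4=\gamma$ and $\EE|\epsilon_i|^q\le M$ for some $q>4$.

Up to normalization, this is the setting of \cite{St} with $q=4+\delta$. The averaging conditions there force the variances and the parameters $\gamma_{ni}$ to be constant for $i\ge1$, and we take them constant for all $i$. Those parameters are called third moments in \cite{St}, but they enter the variance formula as fourth moments.

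\subsection{Change-point model and procedures}
Let $0=\tau_0<\dots<\tau_K=n$, let $\aarr_1,\dots,\aarr_K$ satisfy (D), and suppose that we observe
\begin{equation}\label{cpm}
\bm Y_i=\bm Y_i(\aarr_\iota),\qquad \tau_{\iota-1}<i\le\tau_\iota .
\end{equation}
The model of \cite{St} has $K\le2$. Put $\bm S(I)=\sum_{i\in I}\bm Y_i\bm Y_i^\top$. The local CUSUM matrices are
\[
\mathcal C_{\bm S}(k_1,k,k_2)=\sqrt{\frac{(k-k_1)(k_2-k)}{k_2-k_1}}\Big(\frac{\bm S((k_1,k])}{k-k_1}-\frac{\bm S((k,k_2])}{k_2-k}\Big),\qquad 0\le k_1<k<k_2\le n,
\]
and the CUSUM matrices with weight function $g$ are
\[
\mathcal C^g_{\bm S}(k)=\frac{\bm S((0,k])-\frac kn\bm S((0,n])}{\sqrt n\,g(k/n)},\qquad 1\le k<n .
\]
The procedures named in the introduction maximize bilinear forms of these matrices.

\section{Asymptotics}

\subsection{Preliminaries}
For sequences $a,b$ put $c_h(a,b)=\sum_{j\ge0}a_jb_{j+h}$. Let $f_0(a,b)=c_0(a,b)$ and $f_h(a,b)=c_h(a,b)+c_h(b,a)$ for $h\ge1$. Under (D) we have $|c_h|\le C(1+h)^{1-2\beta}$, which is square summable. Let $\zeta_{st}$, $s\ge t$, be independent centered normal variables, with variance $\gamma-1$ if $s=t$ and variance $1$ otherwise. Define the matrices $\bm D(I)=\bm D(I;\aarr)$ and $\bm B(I)=\bm B(I;\aarr)$ by
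\[
\bm D(I)_{\nu\mu}=\sum_{i\in I}\big(Y_i^{(\nu)}Y_i^{(\mu)}-\EE Y_i^{(\nu)}Y_i^{(\mu)}\big),\qquad
\bm B(I)_{\nu\mu}=\sum_{h\ge0}f_h(a^{(\nu)},a^{(\mu)})\sum_{s\in I}\zeta_{s,s-h}.
\]
Then $k\mapsto\bm B((0,k])$ is a matrix-valued Brownian motion at integer times, and its bilinear forms are the Brownian motions of \cite{St}. The error on windows of length at most $m$ is
\[
\Delta_n(m)=\max_{I\subset[1,n],\ |I|\le m}\|\bm D(I)-\bm B(I)\|_\infty .
\]
For $d\ge3$ let $\ell=\log d$, and put
\[
\eta=1-\beta=\frac14-\frac\theta2,\qquad \lambda=\frac{\sqrt{1+8\theta}-1}{4},\qquad \kappa=\frac{\eta+\lambda}{1+2\lambda},\qquad \chi=\max\Big\{2\eta,\frac12-\eta\Big\}.
\]
Thus $\lambda(1+2\lambda)=\theta$, $\lambda<\theta<\frac12-\eta$, $\kappa<\frac14$ and $\chi<\frac12$. The rates are
\[
r_0(m)=m^{1/2-\theta}\ell^{\chi},\qquad r_1(m)=m^{1/2-\lambda}\ell^{\kappa}.
\]
Let $r=r_0$ if all $\epsilon_i$ are symmetric, and $r=r_0+r_1$ otherwise.

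\subsection{Window-wise Gaussian approximations}\label{upper}

\begin{theorem}\label{main}
Assume (E), and fix $\theta\in(0,1/2)$ and $d\ge3$. One can define $\{\epsilon_i\}$ and $\{\zeta_{st}\}$ on one probability space such that, for every array $\aarr$ with $d$ rows satisfying (D) and all integers $n\ge m\ge\ell$,
\[
\EE\,\Delta_n(m)\le C(\log n)^C\big(n^{2/q}+r(m)\big).
\]
\end{theorem}

The coupling does not depend on $n$, $m$ or the coefficients, and no lower bound on variances is needed. By \eqref{max}, the bound holds for all $\ell_1$-bounded projections, including data-dependent ones.

\begin{remark}
If only given projections matter, apply the theorem to the series $\bm v^\top\bm Y_i/\|\bm v\|_{\ell_1}$, which satisfy (D). The number of projections then replaces $d$, and the ambient dimension is unrestricted. For one pair $\bm v,\bm w$ and two arrays, four series suffice. Summing over dyadic $n=m$ gives, for $\lambda'<\min\{\lambda,1/2-2/q\}$ and $\iota=1,2$,
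\[
\EE\sup_{k\ge1}k^{\lambda'-1/2}\big|\bm v^\top(\bm D-\bm B)((0,k];\aarr_\iota)\,\bm w\big|\le C_{\lambda'}\|\bm v\|_{\ell_1}\|\bm w\|_{\ell_1}.
\]
This is \cite[Theorem~1(i)]{St} at integer times, with an explicit exponent and a bound for $\EE C_n$. In particular, $C_nn^{-\lambda'}\to0$ in mean whenever $\|\bm v\|_{\ell_1}\|\bm w\|_{\ell_1}=o(n^{\lambda'})$.
\end{remark}

Under \eqref{cpm}, the Gaussian counterpart of $\bm S$ is $\bm G(I)=\EE\bm S(I)+\sum_\iota\bm B(I\cap(\tau_{\iota-1},\tau_\iota];\aarr_\iota)$. Define $\mathcal C_{\bm G}$ and $\mathcal C^g_{\bm G}$ accordingly.

\begin{theorem}\label{cusum}
Assume (E) and \eqref{cpm}. Compute $r$ with $\ell=\log(Kd)$, suppose that $\ell\le n$, and put $\varepsilon(m)=(n^{2/q}+r(m))/\sqrt m$. Under the coupling of Theorem~\ref{main} for dimension $Kd$, the following assertions hold.
\begin{itemize}
\item[(i)] For $\ell\le m\le n$,
\[
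\EE\max_{\min(k-k_1,\,k_2-k)\ge m}\|\mathcal C_{\bm S}(k_1,k,k_2)-\mathcal C_{\bm G}(k_1,k,k_2)\|_\infty\lesssim K\varepsilon(m).
\]
\item[(ii)] If $g(t)\ge[t(1-t)]^\alpha$ with $0\le\alpha<1/2$, then
\[
\EE\max_{1\le k<n}\|\mathcal C^g_{\bm S}(k)-\mathcal C^g_{\bm G}(k)\|_\infty\lesssim K\varepsilon(n)^{1-2\alpha}\ell^{2\alpha}.
\]
\end{itemize}
\end{theorem}

Let $K$ be bounded. Since $\kappa/\lambda\le\chi/\theta$, the error in (i) tends to zero polynomially as soon as
\begin{equation}\label{window}
m\ge n^{\delta}\max\{n^{4/q},\ell^{\chi/\theta}\}\qquad\text{for some }\delta>0 .
\end{equation}
For example, take $\theta=0.1$, $q=40$ and $d$ polynomial in $n$. Then windows of length $n^{0.1+\delta}$ are covered, whereas no bound in terms of $n$ alone reaches below $n^{0.8}$. The choice $(k_1,k_2)=(0,n)$ gives the trimmed CUSUM with weight $\sqrt{t(1-t)}$, a weight excluded in \cite{St}.

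\subsection{Lower bounds}\label{lower}
The examples in the next theorem satisfy (E) with $M$ depending only on $q$. They may depend on $n$, $m$ and $d$, as triangular arrays do.

\begin{theorem}\label{low}
Let $d\ge3$ and $n\ge m\ge\max\{\ell,C\}$.
\begin{itemize}
\item[(i)] Let the $\epsilon_i$ be i.i.d.\ with $\PP(\epsilon_i=2)=1/5$ and $\PP(\epsilon_i=-1/2)=4/5$. Suppose that $\ell^{\kappa+\lambda}\le n^\lambda$, and let $L=\lfloor\frac18(n\ell^{2\kappa-1})^{1/(1+2\lambda)}\rfloor$. There is an array satisfying (D) such that, under every coupling of $\bm D$ and $\bm B$, with probability at least $1/2$,
\[
\Delta_n(n)\ge c\,r_1(n)\qquad\text{or}\qquad\Delta_n(L)\ge c\,r_1(L)/\sqrt{\log n}.
\]
\item[(ii)] There are symmetric i.i.d.\ innovations and an array satisfying (D) such that, under every coupling, with probability at least $1/2$,
\[
\Delta_n(m)\ge c\,(n^{2/q}+r_0(m))/\sqrt{\log n}.
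\]
\end{itemize}
\end{theorem}

If the condition on $\ell$ in (i) fails, then $r_1(m)\le r_0(m)$ for all $m\le n$, so $r_1$ plays no role. Part (ii) shows that Theorem~\ref{main} is optimal for symmetric innovations, and that the exponents in \eqref{window} are optimal in general.

Part (i) identifies $\lambda$ as the exact window-wise exponent. For fixed $d$ and bounded innovations, consider
\[
\max_{I\subset[1,n]}|I|^{\lambda'-1/2}\|\bm D(I)-\bm B(I)\|_\infty .
\]
If $\lambda'\le\lambda$, then for each $\delta>0$ Theorem~\ref{main} makes this quantity $O_\PP(n^\delta)$. If $\lambda'>\lambda$, then in example (i) it exceeds a positive power of $n$ with probability at least $1/2$, under every coupling. We do not claim that $r_1$ is optimal for a single window length, or when $n^{2/q}$ exceeds $r_1(L)$. The powers of $\log n$ have not been optimized.

\section{Proofs}

\subsection{Preliminaries}
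In Subsections 4.1--4.3, $n$ and $m$ are powers of two with $\max\{\ell,n^{2/q}\}\le m\le n$. The letter $I$ denotes a window in $[1,n]$ with $|I|\le m$, and $H$ runs through $1,2,4,\dots$. Put $P=n^{1/(q-1)}$. Then $n^{1/q}\le P\le n^{4/(3q)}$ and $r_0(m)\ge\ell^{1/2+\eta}\ge\ell^{3\eta}$, so
\begin{equation}\label{P}
P\ell^\eta\le(n^{2/q})^{2/3}r_0(m)^{1/3}\le n^{2/q}+r_0(m).
\end{equation}

\emph{Moment inequalities.} By \cite[Theorem~I]{Tr}, independent centered random $N_1\times N_2$ matrices satisfy
\begin{equation}\label{tropp}
\EE\Big\|\sum_iS_i\Big\|^2\le C\log^2(N_1+N_2)\Big(\Big\|\sum_i\EE S_iS_i^\top\Big\|+\Big\|\sum_i\EE S_i^\top S_i\Big\|+\EE\max_i\|S_i\|^2\Big).
\end{equation}
Let $(S_{i\alpha})_\alpha$ be families of centered vectors of total dimension $N$, independent over $i$. Applied to block diagonal matrices, \eqref{tropp} gives
\begin{equation}\label{vec}
\EE\max_\alpha\Big|\sum_iS_{i\alpha}\Big|^2\le C\log^2(2N)\Big(\max_\alpha\sum_i\EE|S_{i\alpha}|^2+\EE\max_{i,\alpha}|S_{i\alpha}|^2\Big).
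\end{equation}
For a standard vector Brownian motion $W$ and bounded progressive integrands,
\begin{equation}\label{ito}
\EE\max_{\alpha\le N}\Big|\int_0^{t}\ip{y_\alpha}{dW}\Big|^2\le C\log(2N)\int_0^t\EE\max_{\alpha\le N}|y_\alpha|^2\,ds .
\end{equation}
This is Nemirovski's inequality in continuous time. It follows from It\^o's formula for $(\delta+\sum_\alpha|x_\alpha|^p)^{2/p}$ with $p=2+\log N$ and $\delta\downarrow0$.

For a finitely supported sequence let $\|x\|_*=\sup_\omega|\sum_sx_se^{\mathrm is\omega}|$. Then $|x|\le\|x\|_*$ and $|a*x|\le|a|\,\|x\|_*$. Restriction to an interval of length $H$ increases $\|x\|_*$ by at most the Lebesgue constant $C\log(2H)$. If $x$ lives on an interval of length $N$, Bernstein's inequality shows that the supremum is at most twice the maximum over $CN$ equidistant points. Hence, by \eqref{vec}, independent centered variables $y_s$ with variances at most $v$, indexed by an interval of length $N\ge2$, satisfy
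\begin{equation}\label{four}
\EE\max_{J\text{ interval},\,|J|\le H}\|y\eins_J\|_*^2\le C(\log N)^2\big(Hv+\EE\max_sy_s^2\big).
\end{equation}
If $|y_s|\le|\epsilon_s|$, the last expectation is at most $CN^{2/q}$.

\emph{Levels.} A centered law is a mixture of centered two-point laws \cite[Lemma~14.4]{Ka}. We may thus work with independent triples $(\epsilon_s,U_s,V_s)$ such that $U_s,V_s\ge0$, $\epsilon_s\in\{-U_s,V_s\}$ and $\EE(\epsilon_s\mid U_s,V_s)=0$. For symmetric laws we take $U_s=V_s=|\epsilon_s|$. The level $\varrho_s$ is the smallest power of two with $\varrho_s\ge\max\{1,U_s,V_s\}$. Since $\EE(|\epsilon|^p\mid U,V)=UV(U^{p-1}+V^{p-1})/(U+V)$, comparing $p=1,2$ with $p=q$ gives
\begin{equation}\label{lev}
\EE\,|\epsilon_s|\varrho_s^{q-1}+\EE\,\epsilon_s^2\varrho_s^{q-2}\le C .
\end{equation}

\emph{Blocks of lags.} Consider a finite family $e$ of random vectors $(e_h)_{H\le h<2H}$. We say that it has \emph{scale} $\sigma$ if
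\[
\EE\max_{e}\max_{u\in\mathcal U}|\ip ue|\le\sigma\sqrt{\log(2|\mathcal U|)}
\]
for every finite deterministic subset $\mathcal U$ of the unit ball. In this case $\EE\max\|e\|_*\le C\sigma\sqrt{H\log(2H)}$. Let $\mathcal A$ consist of the rows $a$ of $\aarr$ and their truncations $a'=a\eins_{[0,m)}$, and put
\[
\br e=\max_e\max_{a,b\in\mathcal A}\Big|\sum_{H\le h<2H}c_h(a,b)e_h\Big|,\qquad \psi(H)=H^{-\theta}\ell^{1/2-\eta}.
\]

\begin{lemma}\label{geo}
If $e$ has scale $\sigma$, then for every real $L>0$
\begin{equation}\label{g1}
\EE\br e\le CH^{\eta-1/2}\Big(L^\eta\min\big\{\sigma\sqrt\ell,\ \EE\max|e|\big\}+L^{\eta-1/2}\,\EE\max\|e\|_*\Big).
\end{equation}
The last term can be omitted if $L=m$ and $a$ ranges over truncated rows only. Moreover,
\begin{equation}\label{g2}
\EE\br e\le C\sigma\sqrt{\log(2H)}\,\min\{\psi(H),\ell^\eta\}.
\end{equation}
\end{lemma}

\begin{proof}
Only $b^H=b\eins_{[H,\infty)}$ enters $\br e$, and $|b^H|\le CH^{\eta-1/2}$. Write $a=a^1+a^2$ with $a^1_j=a_j\eins(1+j\le L)$. Then $\|a^1\|_{\ell_1}\le CL^\eta$ and $|a^2|\le CL^{\eta-1/2}$. The at most $4d^2$ vectors $(c_h(a^1,b))_{H\le h<2H}$ have norm at most $\|a^1\|_{\ell_1}|b^H|$. Also
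\[
\Big|\sum_hc_h(a^2,b)e_h\Big|=|\ip{b^H}{a^2*e}|\le|b^H|\,|a^2|\,\|e\|_* .
\]
This proves \eqref{g1} and the remark after it. For \eqref{g2}, take $L=H/\ell$ if $H\ge\ell$. If $H<\ell$, take $L=1$ and use $|e|\le\|e\|_*$.
\end{proof}

For intervals $J,J'$ and $h\ge1$ let
\[
T_h(J,J')=\sum_{s\in J,\ s-h\in J'}\epsilon_s\epsilon_{s-h},\qquad Z_h(J,J')=\sum_{s\in J,\ s-h\in J'}\zeta_{s,s-h}.
\]
Let $T_h^{P'}$ be the same sum as $T_h$, restricted to the terms with $\varrho_s\varrho_{s-h}\le P'$.

\begin{lemma}\label{bil}
Let $P'\ge1$. Let $J\subset[1,n]$ and $J'\subset[-2H,n]$ range over intervals with $|J|\le m_1$ and $|J'|\le m_2$. The following hold up to a factor $C\log^C(nHP')$.
\begin{itemize}
\item[(i)] The family $(Z_h(J,J'))_{H\le h<2H}$ has scale $\min\{m_1,m_2\}^{1/2}$.
\item[(ii)] The family $e=(T_h^{P'}(J,J'))_{H\le h<2H}$ has scale $(m_1m_2)^{1/4}+P'$.
\item[(iii)] If $m_1,m_2\ge n^{2/q}$ and $m_2\ge H$, then $\EE\max\|e\|_*\le\sqrt{m_1m_2}$.
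\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is the Gaussian maximal inequality. For the rest it suffices to treat one pair of levels with $\varrho\varrho'\le P'$. The variables $y_s=\epsilon_s\eins(\varrho_s=\varrho)$ are centered and bounded by $\varrho$, and their variance is at most $C\varrho^{-2}$ by \eqref{lev}. Define $y'$ in the same way from $\varrho'$.

Let $|u|\le1$, with $u$ supported on $[H,2H)$. By the usual decoupling, $\sum_{s\in J,t\in J'}u_{s-t}y_sy'_t$ is four times the average, over a uniformly random set $S$, of the sum restricted to $s\in S$ and $t\notin S$. Fix $S$ and condition on the variables outside it. The coefficients of the $y_s$ then have Euclidean norm at most $\|y'\eins_{J'\setminus S}\|_*$. Hoeffding's inequality and \eqref{four} give the scale $\sqrt{m_2}\,\varrho/\varrho'+\varrho\varrho'$. Exchanging the roles gives $\sqrt{m_1}\,\varrho'/\varrho+\varrho\varrho'$. The smaller of the two is at most $(m_1m_2)^{1/4}+P'$.

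For (iii), the vector is the restriction to $[H,2H)$ of the cross-correlation of $y\eins_J$ and $y'\eins_{J'}$. Its $*$-norm is thus at most $C\log(2H)\|y\eins_J\|_*\|y'\eins_{J'}\|_*$. Apply the Cauchy--Schwarz inequality and \eqref{four}.
\end{proof}

\subsection{Martingale approximations}
The next lemma is a version of the martingale approximation of \cite{Ko,St} which is uniform over windows and entries. Put
\[
\calE_0(I)=\sum_{s\in I}(\epsilon_s^2-1-\zeta_{ss}),\qquad
\calE_H(I)=\big(T_h^P(I,[1,n])-Z_h(I,[1,n])\big)_{H\le h<2H}.
\]

\begin{lemma}\label{red}
Under every coupling,
\[
\EE\Delta_n(m)\lesssim n^{2/q}+r_0(m)+\EE\max_I|\calE_0(I)|+\sum_{H<m}\EE\br{\calE_H}.
\]
\end{lemma}

\begin{proof}
Fix rows $a,b$, extended by zero to negative indices. Let $I=(k_0,k]$ and $I^-=(-\infty,k_0]$. Put
\[
X_i^+=\sum_{s\in I}a_{i-s}\epsilon_s,\qquad X_i^\circ=\sum_{s\in I}a'_{i-s}\epsilon_s,\qquad X_i^-=\sum_{s\in I^-}a_{i-s}\epsilon_s,
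\]
and define $Y^+,Y^\circ,Y^-$ from $b$. On $I$, the series with coefficients $a$ equals $X^++X^-$, and $X^+=X^\circ$. Sum the products $X^+Y^+$, $X^\circ Y^-$ and $X^-Y^\circ$ over all $i\in\Z$ and subtract the part $i>k$. This shows that the $(a,b)$ entry of $\bm D(I)-\bm B(I)$ equals
\begin{equation}\label{dec}
f_0\calE_0(I)+\sum_{1\le h<m}f_h\,(T_h-Z_h)(I,I)+\sum_{h\ge1}\big(f'_hT_h(I,I^-)-f_hZ_h(I,I^-)\big)+R,
\end{equation}
where $f_h'=c_h(a',b)+c_h(b',a)$ and
\[
R=\sum_{i\in I}X_i^-Y_i^--\sum_{i>k}\big(X_i^+Y_i^++X_i^\circ Y_i^-+X_i^-Y_i^\circ\big).
\]
All estimates below refer to maxima over $I$, $a$ and $b$.

\emph{The remainder.} We have $|R|\le C(N_1^2+N_2^2)$. Here $N_1$ is the largest Euclidean norm of $X^+$ or $X^\circ$ on $(k,\infty)$, and $N_2$ is that of $X^-$ on $(k_0,k_0+2m]$. Split $a$ into the pieces $H\le1+j<2H$, which have norm at most $H^{\eta-1/2}$. In $N_1$ such a piece meets an interval of at most $\min\{2H,m\}$ innovations. By \eqref{four},
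\[
(\EE N_1^2)^{1/2}\lesssim\sum_HH^{\eta-1/2}\big(\min\{H,m\}^{1/2}+n^{1/q}\big)\lesssim m^\eta+n^{1/q}.
\]
In the same way, the pieces with $H\le m\ell$ contribute $\lesssim(m\ell)^\eta+n^{1/q}$ to $(\EE N_2^2)^{1/2}$.

For a piece with $H>m\ell$, symmetrization and Hoeffding's inequality bound the expected maximal square of its contribution to $X_i^-$ by
\[
C(\ell+\log n)H^{-2\beta}\,\EE\max_{J\subset[-2H,n],\,|J|\le H}|\epsilon\eins_J|^2\le C\ell H^{1-2\beta}\log^3(nH),
\]
where we used \eqref{four} again. Multiply by $2m$, take square roots and sum over $H$. The result is $\lesssim(m\ell)^\eta$. Hence $\EE\max|R|\lesssim n^{2/q}+(m\ell)^{2\eta}\le n^{2/q}+r_0(m)$.

\emph{Truncation.} Let $P_H=P$ for $H<m$ and $P_H=\max\{P,(mH)^{1/4}\}$ for $H\ge m$. For $H\le h<2H$, replace $T_h$ by $T_h^{P_H}$ in \eqref{dec}. By \eqref{lev}, the discarded products at lag $h$ have total expected modulus at most $CnP_H^{1-q}=C(P/P_H)^{q-1}$. The lags $h<m$ therefore cost at most $Cm^{2\eta}$. Since $|f_h'|\le Cm^\eta h^{-\beta}$, the other lags cost at most
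\[
C\sum_H(mH)^\eta\min\{1,P^4/(mH)\}^{3/4}\le CP^{4\eta}\le CP .
\]

\emph{Blocks with $H<m$.} The sums over $(I,I)$ equal those over $(I,[1,n])$, which form $\calE_H$, minus those over $(I,I^-\cap[1,n])$. The latter sums, and those over $(I,I^-)$, involve only indices within $2H$ of $k_0$. By Lemma~\ref{bil} they have scale $\lesssim\sqrt H+P$. By \eqref{g2} they contribute $\lesssim\sqrt H\psi(H)+P\ell^\eta$, and $\sqrt H\psi(H)\le r_0(m)$.

\emph{Blocks with $H\ge m$.} Use Lemma~\ref{bil} with $m_1=m$ and $m_2=2H$. By \eqref{g2}, the Gaussian terms contribute at most $C\sum_{H\ge m}\log^C(nH)\sqrt m\,\psi(H)\lesssim r_0(m)$. The $O(\log n)$ blocks of $T$-terms with $P_H=P$ contribute $\lesssim P\ell^\eta$. For the remaining blocks apply \eqref{g1} with $L=\min\{m,\sqrt{mH}/\ell\}$, recalling that the first arguments in $f_h'$ are truncated. Up to $C\log^C(nH)$, this gives
\[
H^{\eta-1/2}L^\eta\sqrt\ell\,(mH)^{1/4}.
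\]
This expression equals $m^{2\eta}\ell^{1/2-\eta}$ at $H=m$ and $(m\ell)^{2\eta}$ at $H=m\ell^2$. It is monotone in between, and afterwards it decays like $H^{-\theta/2}$. The sum over $H$ is thus $\lesssim r_0(m)$. Now \eqref{P} completes the proof.
\end{proof}

\subsection{The coupling}
Let $\Lambda=1+\log_2n$. We use the Euclidean space with orthonormal basis $\bm e_{J,h}$, where $J$ is a dyadic subinterval of $[1,n]$ and $0\le h<n$. For $1\le i,j\le n$ put
\[
u_{ij}=u_{ji}=\sum_{J\ni\max\{i,j\}}\bm e_{J,|i-j|},\qquad\text{so that}\qquad |u_{ij}|^2=\Lambda .
\]
Let $\sigma_H^*=0$ in the symmetric case and $\sigma_H^*=H^{1/2+\lambda}\ell^{-\kappa-\lambda}$ otherwise, and let $\sigma_H=\max\{\sqrt H,P,\sigma_H^*\}$. Define the weights $\omega_{ij}=1/\sigma_H$ for $H\le|i-j|<2H$, and $\omega_{ii}=\omega_0=n^{-2/q}$. For fixed $i$, each lag $|i-j|$ occurs at most twice. Therefore
\begin{equation}\label{facts}
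\sum_{j\ne i}\ip x{u_{ij}}^2\le2\Lambda|x|^2,\qquad\sum_{j\ne i}\omega_{ij}^2\le2\Lambda,\qquad P\omega_{ij}\le1 .
\end{equation}

\begin{lemma}\label{conc}
Let $(g_i,\xi_i,\phi_i)$, $i\le n$, be independent triples with $0\le g_i\le1$, $\EE\xi_i=0$, $|\xi_i|\le P$ and $\omega_0|\phi_i|\le1$. Put $p_i=\EE g_i^2$, $v_i=\EE\xi_i^2$, $\pi_i=\EE\phi_i^2$ and $\mu_i=\EE\phi_ig_i$, and assume $v_i\le C$. Define
\[
z_i=\sum_{j\ne i}\omega_{ij}\xi_ju_{ij},\quad
Q=\sum_i(\omega_0\phi_iu_{ii}+g_iz_i)(\omega_0\phi_iu_{ii}+g_iz_i)^\top,\quad
\Psi=\sum_i\omega_0\mu_iu_{ii}z_i^\top,
\]
so that
\begin{equation}\label{Sig}
\Sigma:=\EE Q=\omega_0^2\Sigma_0+\sum_{i\ne j}p_iv_j\omega_{ij}^2u_{ij}u_{ij}^\top,\qquad\Sigma_0=\sum_i\pi_iu_{ii}u_{ii}^\top .
\end{equation}
Let $\Xi=Q-\Sigma-\Psi-\Psi^\top$. If $\Pi$ is a deterministic orthogonal projection with $\|\Pi\Sigma\Pi\|\le s^2$, then $\EE\|\Pi\Xi\Pi\|^2\lesssim1+s^2$.
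\end{lemma}

The proof is in the appendix. The matrix $\Psi$ vanishes for symmetric innovations, and it is the source of the term $r_1$.

\begin{lemma}\label{coup}
There is a coupling of $(\epsilon_i,U_i,V_i)_{1\le i\le n}$ with $(\zeta_{ij})_{1\le j\le i\le n}$, not depending on $m$ or $\aarr$, such that
\[
\EE\max_I|\calE_0(I)|+\sum_{H<m}\EE\br{\calE_H}\lesssim n^{2/q}+r(m).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: embedding.} Let the step function $\varrho(t)$, $0\le t\le\bar t$, run through the powers of two in $[1,P]$ in decreasing order, staying at each for time $10\log n$. Thus $\bar t\lesssim1$. Let all $(U_i,V_i)$ be known at time $0$. With independent Brownian motions $W_i$, solve the Wright--Fisher equations
\[
dx_i=\varrho(t)g_i\,dW_i,\quad x_i(0)=0,\qquad g_i=\frac{\eins(\varrho_i=\varrho(t))}{\varrho(t)}\sqrt{(V_i-x_i)(x_i+U_i)}\in[0,1].
\]
The solution stays in $[-U_i,V_i]$. At the end, use fresh independent randomness to draw $\epsilon_i\in\{-U_i,V_i\}$ with conditional mean $x_i(\bar t)$. This produces independent triples with the required laws. By It\^o's formula, the mean of $(V_i-x_i)(x_i+U_i)$ given $(U_i,V_i)$ decays like $e^{-t}$ while $\varrho(t)=\varrho_i$. Hence
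\begin{equation}\label{res}
\EE(\epsilon_i-x_i(\bar t))^2\eins(\varrho_i\le P)\le n^{-10}.
\end{equation}

Consider the martingales
\[
M_{ij}=x_ix_j\eins(\varrho_i\varrho_j\le P)\quad(i>j),\qquad M_{ii}=(V_i-U_i)x_i\eins(\varrho_i\le n^{1/q}).
\]
They satisfy $dM_{ij}=g_i\xi_j\,dW_i+g_j\xi_i\,dW_j$ and $dM_{ii}=\phi_i\,dW_i$, where
\[
\xi_j=\varrho(t)x_j\eins(\varrho(t)\varrho_j\le P),\qquad\phi_i=(V_i-U_i)\varrho(t)g_i\eins(\varrho_i\le n^{1/q}).
\]
Because the levels are visited in decreasing order, $x_j(t)\ne0$ implies $\varrho_j\ge\varrho(t)$. So $v_j\le\EE\varrho_j^2\epsilon_j^2\le C$. The other hypotheses of Lemma~\ref{conc} are immediate at each time $t$. Also $\pi_i\le\EE\varrho_i^2U_iV_i\le C$, and hence
\begin{equation}\label{mu}
\mu_i^2\le\pi_ip_i\le\min\{\pi_i,Cp_i\}.
\end{equation}
The martingale $\bm M=\sum_{i\ge j}\omega_{ij}M_{ij}u_{ij}$ has quadratic variation $\int Q\,dt$.

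\emph{Step 2: a linear matrix equation.} Fix $t$ and put $A=(\Sigma+\Id)^{1/2}$. Let $\Pi_k$ be the spectral projection of $A$ for $[2^k,2^{k+1})$. Only $O(\log n)$ values $k\ge0$ occur. Let $E_H$ project onto the coordinates with $H\le h<2H$. In the non-symmetric case put
\[
L_{Hk}=\frac H\ell\Big(\frac{2^k\sigma_H}{\sigma_H^*}\Big)^{1/\lambda},\qquad\text{so that}\qquad \frac{\sqrt H}{2^k\sigma_H}=\ell^\kappa L_{Hk}^{-\lambda},
\]
and let $\Theta_{Hk}$ be the spectral projection of $\Sigma_0$ for $(L_{Hk},\infty)$. By \eqref{Sig}, $\Sigma$ is block diagonal with respect to the lag, so all these deterministic matrices commute. Define
\begin{align*}
F^0&=\sum_k\Big(\sum_{k'<k}\Pi_{k'}+\tfrac12\Pi_k\Big)\Xi\,\Pi_kA^{-1},\\
F^1_{Hk}&=(\Id-\Theta_{Hk})\Psi E_H\Pi_kA^{-1},\qquad F^2_{Hk}=E_H\Pi_k\Psi^\top\Theta_{Hk}A^{-1},
\end{align*}
and $F=F^0+\sum_{H<n}\sum_k(F^1_{Hk}+F^2_{Hk})$. In the symmetric case $\Psi=0$, and we set $F=F^0$.

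We have $F^0A+AF^{0\top}=\Xi$ and $F^1_{Hk}A+AF^{2\top}_{Hk}=\Psi E_H\Pi_k$. Thus $FA+AF^\top=Q-\Sigma$, that is,
\begin{equation}\label{lin}
Q+\Id+FF^\top=(A+F)(A+F)^\top .
\end{equation}
Apply Lemma~\ref{conc} with $\Pi=\sum_{k'\le k}\Pi_{k'}$ and $s=2^{k+1}$ to the $k$th term of $F^0$. This gives
\begin{equation}\label{F0}
\EE\|F^0\|^2\lesssim1 .
\end{equation}

\emph{Step 3: the Gaussian variables.} Let $W^{(0)},W^{(1)}$ be new independent standard vector Brownian motions. By \eqref{lin} and Doob's representation theorem \cite[Theorem~18.12]{Ka}, an extension of the filtered space carries a Brownian motion $W^{(2)}$ with
\[
\bm M+W^{(0)}+\int F\,dW^{(1)}=\int(A+F)\,dW^{(2)} .
\]
The vector $\int_0^{\bar t}A\,dW^{(2)}$ is Gaussian and independent of $(U_i,V_i)_i$. Its covariance is $\sum_{i\ge j}\omega_{ij}^2s_{ij}^2u_{ij}u_{ij}^\top+\bar t\,\Id$, where $s_{ij}^2=\EE M_{ij}(\bar t)^2$. Using independent randomization, write it as $\sum_{i\ge j}\omega_{ij}s_{ij}\tilde\zeta_{ij}u_{ij}+\sqrt{\bar t}\,\zeta'$, where $(\tilde\zeta,\zeta')$ is standard normal and independent of $(U_i,V_i)_i$. Then
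\begin{equation}\label{err}
\sum_{i\ge j}\omega_{ij}\big(M_{ij}(\bar t)-s_{ij}\tilde\zeta_{ij}\big)u_{ij}=\sqrt{\bar t}\,\zeta'-W^{(0)}(\bar t)+\int_0^{\bar t}F\,d(W^{(2)}-W^{(1)}).
\end{equation}

For $i>j$ set $\zeta_{ij}=\tilde\zeta_{ij}$. By \eqref{res}, replacing every $x_i(\bar t)$ by $\epsilon_i$ changes the $M_{ij}(\bar t)$, $i\ge j$, by a total expected amount of at most $C$. By \eqref{lev} and \eqref{res}, $0\le1-s_{ij}\le CP^{2-q}=CP/n$ for $i>j$. So the terms $(1-s_{ij})\zeta_{ij}$ add to $\calE_H$ a family of scale $\lesssim P$.

For $i=j$ use the orthogonal decomposition $\epsilon_i^2-1=(U_iV_i-1)+(V_i-U_i)\epsilon_i$. Sakhanenko's theorem \cite{Sa} couples independent centered $X_i$ with independent centered normal $X_i'$ of the same variances, such that $\EE\max_k|\sum_{i\le k}(X_i-X_i')|^p\le C_p\sum_i\EE|X_i|^p$ for a given $p>2$. Apply it, with fresh randomization, to $X_i=U_iV_i-1$ and $p=q/2$. Since $U_iV_i=\EE(\epsilon_i^2\mid U_i,V_i)$, the expected maximal error is at most $Cn^{2/q}$.

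Set $\zeta_{ii}=X_i'+s_{ii}\tilde\zeta_{ii}+X_i''$, where the $X_i''$ are new independent normal variables which raise the variance to $\gamma-1$. By \eqref{lev} and \eqref{res}, their variances are at most $Cn^{4/q-1}$, and
\[
\sum_i\EE|(V_i-U_i)\epsilon_i|\eins(\varrho_i>n^{1/q})\le Cn^{2/q}.
\]
The $\zeta_{ij}$ now have the required joint law. By \eqref{g2} and \eqref{P}, all corrections made in this step are within the asserted bound.

It remains to estimate the vector \eqref{err}. A window $I$ is a disjoint union of at most $2\Lambda$ dyadic intervals $J$. Up to the corrections above, $\calE_0(I)$ is $\omega_0^{-1}$ times the sum of the coordinates $(J,0)$ of \eqref{err}. Likewise, the $h$th entry of $\calE_H(I)$ is $\sigma_H$ times the sum of the coordinates $(J,h)$.

Consider first the two Gaussian terms in \eqref{err} and the integral of $F^0$. By \eqref{ito} and \eqref{F0}, they contribute $\lesssim n^{2/q}$ to $\EE\max|\calE_0|$, and a family of scale $\lesssim\sigma_H$ to $\calE_H$. By \eqref{g2}, their contribution to $\EE\br{\calE_H}$, $H<m$, is
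\begin{equation}\label{EH}
\lesssim r_0(m)+P\ell^\eta+\sigma_H^*\psi(H).
\end{equation}
This finishes the symmetric case.

\emph{Step 4: the terms caused by skewness.} Fix $H$ and $k$, and write $L=L_{Hk}$ and $\Theta=\Theta_{Hk}$.

The matrix $F^1_{Hk}$ has nonzero rows only at lag $0$. Let $|J|\le m$ and $y=(\Id-\Theta)\bm e_{J,0}$. The row $(J,0)$ has norm at most
\[
\frac{\omega_0}{2^k\sigma_H}\Big|\sum_j\xi_j\sum_{i:\,H\le|i-j|<2H}\mu_i\ip y{u_{ii}}u_{ij}\Big| .
\]
By \eqref{facts} and \eqref{mu}, the inner sum has squared norm at most $2\Lambda\sum_{i:\,H\le|i-j|<2H}\pi_i\ip y{u_{ii}}^2$. This is $\lesssim H$ for each $j$, and its sum over $j$ is $\lesssim H\,y^\top\Sigma_0y\le CH\min\{L,m\}$. By \eqref{vec}, the largest such row norm, divided by $\omega_0$, has $L^2$-norm
\[
\lesssim\frac{\sqrt H}{2^k\sigma_H}\big(\min\{L,m\}^{1/2}+P\big)\le\ell^\kappa L^{-\lambda}\min\{L,m\}^{1/2}+P\le r_1(m)+P .
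\]
Together with \eqref{ito}, this proves the bound for $\calE_0$.

The matrix $F^2_{Hk}$ has nonzero rows only at lags $H\le h<2H$. Now let $y=\Pi_k\bm e_{J,h}$, which is supported on lag $h$. The row $(J,h)$ is
\[
\sum_j\xi_j\sum_{i=j\pm h}\mu_i\omega_{ij}\ip y{u_{ij}}\,\omega_0A^{-1}\Theta u_{ii},\qquad\text{and}\qquad|\omega_0A^{-1}\Theta u_{ii}|^2\le\Lambda/L .
\]
By \eqref{mu} and \eqref{Sig}, its second moment is $\lesssim y^\top\Sigma y/L\le4^{k+1}/L$. Each summand has squared norm $\lesssim1/L$. By \eqref{vec}, the largest row norm thus has $L^2$-norm $\lesssim2^k/\sqrt L$.

Further, \eqref{mu}, the Cauchy--Schwarz inequality and $\omega_0^2\Sigma_0\le A^2$ give
\[
\|F^2_{Hk}\|^2\le\Big\|\Pi_k\sum_ip_iz_iz_i^\top\Pi_k\Big\| .
\]
The right side has expectation $\lesssim4^k$, by Lemma~\ref{conc} applied with $g_i=\sqrt{p_i}$ and $\phi_i=0$.

Let $e$ be the part of $\calE_H$ that comes from $F^2_{Hk}$. By \eqref{ito}, it has scale $\lesssim2^k\sigma_H$ and satisfies $\EE\max|e|\lesssim2^k\sigma_H\sqrt{H/L}$. Hence \eqref{g1} yields
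\[
\EE\br e\lesssim2^k\sigma_HH^\eta L^{\eta-1/2}=\sigma_H^*\psi(H)\Big(\frac{2^k\sigma_H}{\sigma_H^*}\Big)^{1-(1/2-\eta)/\lambda}\le\sigma_H^*\psi(H).
\]
So \eqref{EH} bounds all of $\EE\br{\calE_H}$.

\emph{Step 5: localization.} For $H<m$, Lemma~\ref{bil} with $m_1=m$ and $m_2=3m$ shows that $\calE_H$ has scale $\lesssim\sqrt m+P$ under any coupling. Hence $\sigma_H^*$ may be replaced by $\min\{\sigma_H^*,\sqrt m\}$ in \eqref{EH}. The definitions of $\lambda$ and $\kappa$ say exactly that $\psi(H)=\ell^\kappa(\sigma_H^*)^{-2\lambda}$. Therefore
\[
\min\{\sigma_H^*,\sqrt m\}\,\psi(H)\le m^{1/2-\lambda}(\sigma_H^*)^{2\lambda}\psi(H)=r_1(m),
\]
and \eqref{P} completes the proof.
\end{proof}

\subsection{Proofs of Subsection~\ref{upper}}

\begin{proof}[Proof of Theorem~\ref{main}]
First fix a power of two $n\ge\ell$ and use the coupling of Lemma~\ref{coup}. Given $\ell\le m\le n$, let $m'$ be the smallest power of two with $m'\ge\max\{m,n^{2/q}\}$. Since $r(m')\le2\sqrt{m'\ell}\le2m'$, we have $r(m')\le C(n^{2/q}+r(m))$. Lemmas~\ref{red} and~\ref{coup}, applied with $m'$, give the assertion for this $n$.

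Now let $n_0$ be the smallest power of two with $n_0\ge\ell$. Apply Lemma~\ref{coup} independently on the blocks $(0,n_0]$ and $(2^jn_0,2^{j+1}n_0]$, $j\ge0$, after shifting the indices. Generate all remaining triples and all remaining $\zeta_{st}$ independently. Lemma~\ref{red} holds under every coupling, so the bound just proved holds within each block. In a block of length $n'<m$ we use it with $m=n'$. A window in $[1,n]$ meets $O(\log n)$ blocks, each of length at most $2n$, and $\bm D-\bm B$ is additive over disjoint windows. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cusum}]
Stack the $K$ arrays into one and put $\bm R=\bm S-\bm G$. Then $\|\bm R(I)\|_\infty\le K\Delta_n(|I|)$. The error in (i) is at most $2\max_{|I|\ge m}\|\bm R(I)\|_\infty/\sqrt{|I|}$. Group the lengths dyadically and use that $\varepsilon$ is decreasing. This proves (i).

For (ii), fix an interval $J\subset[1,n]$ of length $k$, and let $k'=\lceil\max\{k,\ell\}\rceil$. On an interval of length $k'$, the Gaussian maximal inequality gives $\EE\max_I\|\bm B(I)\|_\infty\lesssim\sqrt{k'\ell}\le C\ell\sqrt k$. The same bound holds for $\bm D$, by Theorem~\ref{main} for the shifted innovations with $n=m=k'$. Neither bound depends on the coupling. Hence
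\[
\EE\max_{I\subset J}\|\bm R(I)\|_\infty\lesssim K\min\{\sqrt n\,\varepsilon(n),\ell\sqrt k\}\le K\sqrt n\,\varepsilon(n)^{1-2\alpha}\ell^{2\alpha}(k/n)^\alpha .
\]
Use this for $J=[1,n]$ and for the initial and final intervals of dyadic length. For $k>n/2$, write the numerator of the CUSUM error as $\frac{n-k}n\bm R((0,n])-\bm R((k,n])$. Summing over the $O(\log n)$ lengths proves (ii).
\end{proof}

\subsection{Proofs of Subsection~\ref{lower}}
If $\Gamma$ has $N$ independent $\mathcal N(0,\varsigma^2)$ coordinates, the volume formula for $\ell_1$-balls gives
\begin{equation}\label{ball}
\sup_y\PP\big(\|\Gamma-y\|_{\ell_1}\le\varsigma N/25\big)\le10^{-N}.
\end{equation}
Let $\ell_0=\lfloor\ell\rfloor$, let $L\ge1$ be an integer, and put $H=4\ell_0L$. We use the rows
\[
\eins_{\{0\}},\qquad a=L^{-\beta}\eins_{[0,L)},\qquad b^s=H^{-\beta}\sum_{u=1}^{\ell_0}s_u\eins_{[3uL,\,3uL+L)}\quad(s\in\{\pm1\}^{\ell_0},\ s_1=1).
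\]
They satisfy (D), and their number is $2+2^{\ell_0-1}\le d$. All other rows are zero. Put
\[
X_i=\sum_{0\le j<L}\epsilon_{i-j},\qquad\Phi_u(I)=\sum_{i\in I}X_iX_{i-3uL},\qquad\Gamma_u(I)=\sum_{|j|<L}(L-|j|)\sum_{i\in I}\zeta_{i,i-3uL-j}.
\]
The $(a,b^s)$ entries of $\bm D(I)$ and $\bm B(I)$ are $(LH)^{-\beta}\sum_us_u\Phi_u(I)$ and $(LH)^{-\beta}\sum_us_u\Gamma_u(I)$. So $\bm B$ determines $\Gamma$, and
\begin{equation}\label{star}
\|\Phi(I)-\Gamma(I)\|_{\ell_1}\le(LH)^\beta\Delta_n(|I|).
\end{equation}
The $\Gamma_u(I)$ are independent over $u$ and over disjoint windows, and they are independent of $(\zeta_{ii})_i$. Their variance $\varsigma^2$ lies between $\frac23L^3|I|$ and $L^3|I|$.

\begin{proof}[Proof of Theorem~\ref{low}(i)]
The hypotheses give $L\ge1$ and $H\le n/2$. Let $I=(n/2,n]$. The chosen law satisfies $\epsilon_i^2-1=\frac32\epsilon_i$. Put $X_i'=\frac23\sum_{0\le j<L}\zeta_{i-j,i-j}$. The diagonal entry belonging to the row $\eins_{\{0\}}$ then shows that
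\[
|X_i-X_i'|\le\Delta_n(L),\qquad L\le i\le n .
\]
Define $\Phi'$ from $X'$ as $\Phi=\Phi(I)$ is defined from $X$. Whatever the coupling, $\Phi'$ is independent of $\Gamma=\Gamma(I)$. By \eqref{ball}, $\|\Phi'-\Gamma\|_{\ell_1}\ge c\,\ell\sqrt{nL^3}$ with probability at least $0.9$. On the other hand,
\[
\Phi_u-\Phi_u'=\sum_{i\in I}(X_i-X_i')X_{i-3uL}+\sum_{i\in I}X_i'(X_{i-3uL}-X'_{i-3uL}).
\]
Split both sums into the $L$ residue classes modulo $L$. Each part is a cross-correlation, at shift $3u$, of two sequences. One has Euclidean norm at most $\Delta_n(L)\sqrt{n/L}$. The other consists of at most $n/L$ independent centered sub-Gaussian variables with variance proxy $CL$, so its expected $*$-norm is at most $C\sqrt{n\log n}$. By Markov's inequality, $|\Phi-\Phi'|\le C\Delta_n(L)\,n\sqrt{L\log n}$ with probability at least $0.9$.

Together with \eqref{star}, this gives, with probability at least $0.8$,
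\[
c\,\ell\sqrt{nL^3}\le(LH)^\beta\Delta_n(n)+C\Delta_n(L)\,n\sqrt{\ell L\log n}.
\]
Hence $\Delta_n(n)\ge c\sqrt n\,L^{-\theta}\ell^\eta$ or $\Delta_n(L)\ge cL\sqrt{\ell/(n\log n)}$. Since $L^{1+2\lambda}\asymp n\ell^{2\kappa-1}$, these are the asserted bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{low}(ii)]
It suffices to treat the terms $n^{2/q}$, $m^{2\eta}\ell^{1/2-\eta}$ and $(m\ell)^{2\eta}$ separately.

\emph{First term.} Let $|\epsilon_i|=n^{1/q}$ with probability $1/n$. Otherwise let $|\epsilon_i|$ be the constant which makes the variance one. Then $\EE|\epsilon_i|^q\le2$. With probability at least $1-1/e$, some $\epsilon_i^2$ with $1\le i\le n$ equals $n^{2/q}$, whereas $\max_{1\le i\le n}|\zeta_{ii}|=O_\PP(\sqrt{\log n})$. Use the row $\eins_{\{0\}}$ and windows of length one.

\emph{Second term.} We use a counting argument of rate--distortion type. Take Rademacher innovations and $L=\lfloor m/\ell_0\rfloor$. Choose $N$ disjoint windows of length $\lfloor\ell_0L/N\rfloor$ in $[1,\ell_0L]$, and collect the corresponding variables in $\Phi,\Gamma\in\mathbb R^{N\ell_0}$. The absolute constants $\delta\in(0,1)$ and $N$ are fixed below, in this order.

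Let $i^*$ be the largest multiple of $\lceil\delta L\rceil$ not exceeding $i$. Let $\tilde X_i$ be $X_{i^*}$ rounded toward zero to a multiple of $\delta\sqrt L$, and define $\tilde\Phi$ from $\tilde X$. The pair $(X_i,\tilde X_i)$ is centered and depends only on the innovations in $(i-2L,i]$, and $\EE(X_i-\tilde X_i)^2\le6\delta L$. The summands of $\Phi_u(I)-\tilde\Phi_u(I)$ therefore have second moment at most $C\delta L^2$, and they are orthogonal at distances of at least $2L$. So $\EE\|\Phi-\tilde\Phi\|_{\ell_1}\le C\sqrt\delta\,\varsigma N\ell_0$. Choose $\delta$ so small that $\|\Phi-\tilde\Phi\|_{\ell_1}\le\varsigma N\ell_0/50$ with probability at least $0.9$.

The vector $\tilde\Phi$ is determined by at most $C\ell_0/\delta$ integers $\tilde X_{i^*}/(\delta\sqrt L)$, each of expected modulus at most $1/\delta$. With probability at least $0.9$ it thus lies in a fixed set of at most $\exp(C_\delta\ell_0)$ points. Take $N\ge C_\delta+1$. By \eqref{ball}, with probability at least $0.9$ the vector $\Gamma$ has $\ell_1$-distance at least $\varsigma N\ell_0/25$ from this set. On the intersection of the three events, \eqref{star} gives
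\[
\Delta_n(m)\ge c(LH)^{-\beta}\varsigma\ell_0\ge c\,m^{2\eta}\ell^{1/2-\eta}.
\]

\emph{Third term.} If $\ell\le C\log m$, the third term is at most $C\sqrt{\log n}$ times the second. So let $\ell\ge C\log m$ with $C$ large. Take Gaussian innovations, $L=m$ and $I=[1,m]$, and let $Y^s$ be the series with coefficients $b^s$. The sums $\sum_{i\in I}X_{i-3uL}$ are independent over $u$ and have variance at least $\frac23m^3$. By \eqref{ball}, with probability at least $0.9$,
\[
\max_s\sum_{i\in I}(Y_i^s)^2\ge\frac1m\max_s\Big(\sum_{i\in I}Y_i^s\Big)^2\ge cH^{-2\beta}\ell^2m^2\ge cH^{2\eta}.
\]
The centering is $m|b^s|^2\le H^{2\eta}/\ell_0$. By Parseval's identity, the $(b^s,b^s)$ entry of $\bm B(I)$ has modulus at most $2|b^s|^2\|(\sum_{i\in I}\zeta_{i,i-h})_{0\le h<H}\|_*$. This bound does not depend on $s$, and its expectation is at most $CH^{2\eta}\sqrt{(\log m)/\ell}$. Hence $\Delta_n(m)\ge c(m\ell)^{2\eta}$ with probability at least $0.8$.
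\end{proof}

\appendix
\section{Additional results and proofs}

The following lemma is an iterated matrix Rosenthal inequality of the type given in \cite{BLNH}. We include the short derivation.

\begin{lemma}\label{chaos}
Let $X_1,\dots,X_n$ be independent and let $p\le3$. For $\iota\le p$, let $y_{\iota i}$ be a centered function of $X_i$ with standard deviation at most $s_{\iota i}$ and modulus at most $b_\iota$. Let $G_{\bm i}$, $\bm i=(i_1,\dots,i_p)$, be matrices with at most $n^C$ rows and columns, which vanish unless the $i_\iota$ are distinct. Then
\[
\Big(\EE\Big\|\sum_{\bm i}\prod_\iota y_{\iota i_\iota}\,G_{\bm i}\Big\|^2\Big)^{1/2}\lesssim\max_{R\cup S=\{1,\dots,p\}}\ \sup_{x,x'}\Big|\sum_{\bm i}\prod_\iota t_{\iota i_\iota}\ x_{\bm i_R}^\top G_{\bm i}\,x'_{\bm i_S}\Big| .
\]
Here $t_{\iota i}=b_\iota$ if $\iota\in R\cap S$, and $t_{\iota i}=s_{\iota i}$ otherwise. The supremum is over families of vectors with $\sum|x_{\bm i_R}|^2\le1$ and $\sum|x'_{\bm i_S}|^2\le1$.
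\end{lemma}

\begin{proof}
By the decoupling inequality \cite[Theorem~3.1.1]{PG}, the left side is at most a constant times the same expression with the $p$ factors taken from independent copies of $(X_i)$. Condition on all copies but one and apply \eqref{tropp}. Its three terms are bounded by the squared norms of a block row, a block column and a block diagonal matrix, with weights $s_{\iota i}$, $s_{\iota i}$ and $b_\iota$. Each of these is a sum of the same kind with $p-1$ factors. Iteration gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{conc}]
Let $\bar g_i=g_i^2-p_i$ and $\bar\xi_j=\xi_j^2-v_j$. Then $\Xi=\Xi_1+\Xi_2+\Xi_3+\Xi_4+\Xi_4^\top$, where all sums run over distinct indices and
\begin{align*}
\Xi_1&=\sum_i\omega_0^2(\phi_i^2-\pi_i)u_{ii}u_{ii}^\top,&
\Xi_2&=\sum_{i,j}(p_i\bar\xi_j+\bar g_iv_j+\bar g_i\bar\xi_j)\,\omega_{ij}^2u_{ij}u_{ij}^\top,\\
\Xi_3&=\sum_{i,j,k}(p_i+\bar g_i)\xi_j\xi_k\,\omega_{ij}\omega_{ik}u_{ij}u_{ik}^\top,&
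\Xi_4&=\sum_{i,j}\omega_0(\phi_ig_i-\mu_i)\xi_j\,\omega_{ij}u_{ii}u_{ij}^\top .
\end{align*}
For $\Pi\Xi_1\Pi$ use \eqref{tropp}. The variance terms are at most $\Lambda s^2$, and the summands have norm at most $\Lambda$.

To each product in the other sums we apply Lemma~\ref{chaos}. We say that the left side \emph{carries} the indices in $R$ and the right side carries those in $S$. An index carried by both sides is \emph{shared}. An index which belongs to a deterministic factor $p_i$ or $v_j$ is carried by neither side, and its $t$ denotes that factor.

We suppress the subscripts of the vectors $x,x'$. They may be taken in the range of $\Pi$, where \eqref{Sig} gives
\begin{equation}\label{rng}
\sum_i\omega_0^2\pi_i\ip x{u_{ii}}^2+\sum_{i\ne j}p_iv_j\omega_{ij}^2\ip x{u_{ij}}^2\le s^2|x|^2 .
\end{equation}
In each bilinear form we bound the coefficient by a left weight times a right weight and apply the Cauchy--Schwarz inequality. In $\Xi_2$ and $\Xi_3$ we always have $t_i\le1$, and $t_i\le\sqrt{p_i}$ unless $i$ is shared.

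\emph{The term $\Xi_2$.} The form is $\sum t_it_j\omega_{ij}^2\ip x{u_{ij}}\ip{x'}{u_{ij}}$. Here $t_j\le P^2$, and $t_j\le P\sqrt{v_j}$ unless $j$ is shared. By \eqref{facts}, a side which carries an index has unweighted sum of squares at most $2\Lambda$. If both sides carry an index, this suffices, because the coefficient is at most $1$. If one side carries none, the coefficient is at most $\sqrt{p_iv_j}\,\omega_{ij}$, and we use \eqref{rng} on that side.

\emph{The term $\Xi_3$.} The form is $\sum t_it_jt_k\omega_{ij}\omega_{ik}\ip x{u_{ij}}\ip{x'}{u_{ik}}$. Here $t_j=P$ if $j$ is shared and $t_j=\sqrt{v_j}\le C$ otherwise, and likewise for $k$. By \eqref{facts} and \eqref{rng}, the left sum $\sum_{i,j,k}\alpha_{ijk}^2\ip x{u_{ij}}^2$ is at most
\begin{itemize}
\item[(a)] $4\Lambda^2$ for $\alpha_{ijk}=\omega_{ik}$, if the left side carries at least one index;
\item[(b)] $2\Lambda$ for $\alpha_{ijk}=1$, if it carries $j$ and $k$;
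\item[(c)] $2\Lambda s^2$ for $\alpha_{ijk}=\sqrt{p_iv_j}\,\omega_{ij}\omega_{ik}$, if it carries no index.
\end{itemize}
To see (a), fix the vector $x$ and one carried index, and let the other two indices run freely. If $i$ or $j$ is fixed, sum over $k$ first. If $k$ is fixed, sum over $j$ first. The same bounds hold on the right with $j$ and $k$ exchanged.

Suppose that one side carries no index. Then the other carries $j$ and $k$, and nothing is shared, so (c) and (b) apply. Now let both sides carry an index. If neither $j$ nor $k$ is shared, the coefficient is at most $C\omega_{ij}\omega_{ik}$, and we use (a) twice. If exactly one of them is shared, the coefficient is at most $C\min\{\omega_{ij},\omega_{ik}\}$ and one side carries both. We use (b) on that side and (a) on the other. If both are shared, the coefficient is at most $1$, and we use (b) twice.

\emph{The term $\Xi_4$.} The form is $\sum t_it_j\omega_{ij}\ip x{u_{ii}}\ip{x'}{u_{ij}}$. Here $t_i\le2$, and $t_i\le\min\{\omega_0\sqrt{\pi_i},\sqrt{p_i}\}$ unless $i$ is shared. If the right side carries no index, put the whole coefficient there and use \eqref{rng}. The left side then carries both indices, and its sum is at most $\Lambda$.

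Otherwise put the coefficient on the left, so that the right sum is at most $2\Lambda$. For a fixed vector $x$ and fixed $i$, the sum of $t_j^2\omega_{ij}^2$ over the admissible $j$ is at most $C\Lambda$, since a shared $j$ gives a single term. The remaining sum of $t_i^2\ip x{u_{ii}}^2$ is at most $4\Lambda|x|^2$ if the left side carries $i$. If it does not, this sum is at most $s^2|x|^2$ by \eqref{rng}.

Every form is therefore $\lesssim1+s$, which proves the lemma.
\end{proof}

\end{document}
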